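# Heavy error tails and outliers in Fourier-oscillating deconvolution under moment restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a density with Sobolev smoothness $\beta$ and a bounded $p$th moment when the Fourier transform of the error density decays polynomially and has periodic zeros of integer order $\mu$. For light-tailed errors, sufficiently many moments of the target are known to restore the classical deconvolution rate. We show that heavy error tails destroy this property. If the error density decays like $|x|^{-q-1}$ and its Fourier transform is regular away from the origin, the classical rate is attainable if and only if $p\ge 2\mu-1$ and $q>2\mu-1$. For these errors we determine the minimax mean integrated squared error for all $\beta,p,q$ and every proportion of outliers up to $1/2$. The bounds match up to constants in two regimes and up to a logarithmic factor in the third. On moment classes, the rate of Meister (2008) can always be improved by a power of the sample size $n$. Nevertheless, its exponent is the best possible for linear estimators under a suitable heavy-tailed error. It is also the minimax rate for every regular error when a proportion $n^{-1/2}$ of the data are outliers.

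**Keywords:** contamination; density deconvolution; heavy tails; linear estimators; minimax lower bounds; wavelet thresholding.

**MSC:** 62G07; 62G20; 62G35.

## 1. Introduction

In density deconvolution one observes $Y_j=X_j+\varepsilon_j$, $j=1,\dots,n$, where all $X_j,\varepsilon_j$ are independent. The density $g$ of the $\varepsilon_j$ is known, and the density $f$ of the $X_j$ is to be estimated. We write $h=f*g$ and $u^{ft}(t)=\int e^{itx}u(x)\,dx$. If $g^{ft}$ has no zeros and decays like $|t|^{-\nu}$, the mean integrated squared error (MISE) of a kernel estimator attains the *classical rate*
$$n^{-2\beta/(2\beta+2\nu+1)}\tag{1}$$
on Sobolev classes of order $\beta$, however heavy the tails of $f$ and $g$ are. For the minimax theory, see Carroll & Hall (1988) and Fan (1991).

Errors with a uniform component are not covered by this result. Following Meister (2008), we call $g$ *Fourier-oscillating* (FO) if $g^{ft}$ has no zero in some interval $[-T,T]$ and
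$$C_1|\sin(t/2)|^\mu|t|^{-\nu}\le|g^{ft}(t)|\le C_2|\sin(t/2)|^\mu|t|^{-\nu},\qquad |t|\ge T.\tag{2}$$
The spacing of the zeros has been rescaled to $2\pi$. Throughout, $\mu\ge1$ is an integer and $\nu\ge\mu$. For $\beta,p>0$, let $\mathcal F$ be the class of densities with
$$\|f\|_\beta^2:=\int|f^{ft}(t)|^2(1+|t|^{2\beta})\,dt\le C_*,\qquad\int|x|^pf(x)\,dx\le C_* .$$
In all lower bounds, $C_*$ is assumed to be sufficiently large.

Hall & Meister (2007) showed that such zeros can slow down the convergence. For integer $p$ (his $m+1$), Meister (2008) attained the rate
$$n^{-2\beta/D_0},\qquad D_0=2\beta+2\nu+1+(2\beta+1)\frac{2\mu-1}{2p+1},\tag{3}$$
on $\mathcal F$ under any FO error. His matching lower bound concerns a larger class, in which only $p$ derivatives of $f^{ft}$ near the zeros are bounded. The densities in that proof have Cauchy tails and do not belong to $\mathcal F$.

Later papers recovered the rate (1) under further assumptions. Feuerverger et al. (2008) did so for uniform errors and $p=2$, and Delaigle & Meister (2011) for targets with a finite left endpoint. The closest work is Belomestny & Goldenshluger (2021), which treats a family of errors with exponential moments. There, (1) is attained when $f$ has enough moments, the critical order for $\mu$-fold uniform errors being $2\mu-1$. Goldenshluger & Kim (2021) found the pointwise rates for heavy-tailed targets under $\mu$-fold uniform and binomial errors, and left global losses for further study.

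We show that the tails of the error matter as much as those of the target. Suppose that $g(x)$ decays like $|x|^{-q-1}$ and is regular in the sense of (5) below. With $s=\min\{p,q\}$, put
$$\rho=\frac{(2\mu-1-s)_+}{2p+1},\qquad D=2\beta+2\nu+1+2\beta\rho+(\rho-1)_+ .\tag{4}$$
Then the minimax exponent on $\mathcal F$ is $2\beta/D$. In particular, if $q<2\mu-1$, no finite number of moments of $f$ restores the classical exponent. Under (2) alone, the exponent with $s=0$ is attainable. This always improves on (3), and no better exponent holds for all FO errors.

The estimator is constructed in Section 2, and the minimax rates are given in Section 3. Section 4 describes two senses in which (3) is optimal after all: among linear estimators (Subsection 4.1) and in the presence of outliers (Subsection 4.2). Section 5 contains the proofs.

## 2. Methodology

We write $\langle x\rangle=1+|x|$ and $\|\cdot\|$ for the $L_2(\mathbb R)$-norm. The constants implied by $\lesssim$ and $\asymp$ depend only on $g,\beta,p,q,C_*$ and on fixed auxiliary functions.

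Put $\Gamma(t)=(1-e^{it})^\mu/g^{ft}(t)$. By (2), $|\Gamma(t)|\lesssim\langle t\rangle^\nu$ almost everywhere. We call an FO density *regular* if $\Gamma$ extends to a $C^\infty$ function on $|t|\ge1$ with
$$|\Gamma^{(r)}(t)|\le C(r)\,|t|^{\nu-r},\qquad |t|\ge1,\quad r=0,1,\dots\tag{5}$$
No smoothness is required at the origin, so heavy tails are allowed. For $q>0$ we consider the tail conditions
$$g(x)\lesssim\langle x\rangle^{-q-1}\quad\text{for all }x,\tag{6}$$
$$g(x)\gtrsim x^{-q-1}\quad\text{for all large }x>0.\tag{7}$$

For example, let $U$ be the uniform density on $[0,1]$. Then $U^{*\mu}$ and its convolutions with gamma or Laplace densities are regular. So is
$$g=(1-\gamma)U^{*\mu}+\gamma\,U^{*\mu}*\sigma,\qquad 0<\gamma<1/2,\tag{8}$$
with $\nu=\mu$, whenever $\sigma$ is a density with $|\sigma^{(r)}(x)|\le C(r)\langle x\rangle^{-r-1}$ for all $r$. Indeed, here $\Gamma(t)=(-it)^\mu/(1-\gamma+\gamma\sigma^{ft}(t))$, and integration by parts shows that all derivatives of $\sigma^{ft}$ decay rapidly on $|t|\ge1$. If $\sigma$ is Student's density with $q$ degrees of freedom, then (8) satisfies (6) and (7).

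The upper bounds are proved in two settings:

- **(A)** $g$ is any FO density, and $s=0$.
- **(B)** $g$ is regular and satisfies (6), and $s=\min\{p,q\}$.

We use Meyer's orthonormal wavelet basis (Meyer (1992)), as Pensky & Vidakovic (1999) did for errors without zeros. Its scaling function $\varphi$ and wavelet $\psi$ are real Schwartz functions. Their Fourier transforms are supported in $|t|\le4\pi/3$ and $2\pi/3\le|t|\le8\pi/3$, respectively. For $J=1,2,4,\dots$ and $x\in J^{-1}\mathbb Z$, let
$$\psi_J=J^{1/2}\psi(J\,\cdot),\qquad\theta_J(x)=\int f(u)\psi_J(u-x)\,du .$$
We describe the construction for $x\ge0$, and $\sum_x$ denotes summation over these points. For $x<0$ all shifts are reversed, so that $x+l$ becomes $x-l$ and $e^{it}$ becomes $e^{-it}$. The bounds and their proofs are the same.

Define a real, bounded function $w_J$ by
$$w_J^{ft}(t)=(1-e^{it})^\mu\psi_J^{ft}(t)/g^{ft}(-t)=(-e^{it})^\mu\,\Gamma(-t)\psi_J^{ft}(t).$$
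For a finitely supported sequence $a$ on $\mathbb Z$, put $\nabla a(l)=a(l)-a(l-1)$ and
$$W_{J,x}[a](y)=\sum_la(l)\,w_J(y-x-l).$$
Comparing Fourier transforms gives
$$\int W_{J,x}[a]\,h=\sum_l(\nabla^\mu a)(l)\,\theta_J(x+l).\tag{9}$$

Let $\Pi(y)=\binom{y+\mu-1}{\mu-1}$, a polynomial of degree $\mu-1$. It satisfies $\nabla^\mu(\Pi\,1_{[0,\infty)})=1_{\{0\}}$. Fix a smooth function $\eta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For powers of two $M$, set
$$A_M(l)=\Pi(l)\,\eta(l/M)\,1_{\{l\ge0\}},\qquad a_M=A_M-A_{M/2}\quad(M\ge2).$$

The sample mean of $W_{J,x}[A_L]$ estimates $\theta_J(x)$ by summing away from the origin over a distance of order $L$. One-sided summation appears in Groeneboom & Jongbloed (2003) and Delaigle & Meister (2011), and its truncated outward form in Belomestny & Goldenshluger (2021). The new step is to split this sum into the dyadic contributions
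$$d_{J,M}(x)=\int W_{J,x}[a_M]\,h$$
and to threshold them separately. This pays off because the moment condition makes $d_{J,M}$ small in $\ell_1$.

**Lemma 1** *Let $g$ be FO and $f\in\mathcal F$. For powers of two $M\ge2$ and $L\ge1$,*
$$\sum_x|d_{J,M}(x)|\lesssim J^{1/2}M^{-p},\qquad\sum_x\Big|\theta_J(x)-\int W_{J,x}[A_L]\,h\Big|^2\lesssim JL^{-2p-1}.$$

**Lemma 2** *Assume (A) or (B), and let $f\in\mathcal F$.*

*(i) For $a=a_M$ and $a=A_M$, we have $\sup_y\sum_xW_{J,x}[a](y)^2\lesssim J^{2\nu+1}M^{2\mu-1}$.*

*(ii) There is a constant $C_0$ such that, with $\bar v_{J,M}=C_0J^{2\nu}M^{2\mu-2-s}$,*
$$\sup_x\int W_{J,x}[a_M]^2h\le\bar v_{J,M},\qquad\sum_x\int W_{J,x}[a_M]^2h\lesssim JM\,\bar v_{J,M}.$$

*(iii) We have $\sum_x\int W_{J,x}[A_M]^2h\lesssim J^{2\nu+1}V(M)$. Here $V(M)=M^{2\mu-1-s}$ if $s<2\mu-1$, $V(M)=\ln(2M)$ if (B) holds with $q=2\mu-1\le p$, and $V(M)=1$ otherwise.*

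The estimator depends on powers of two $K$ and $L_1\le L$. For $M=2^rL_1\le L$ with $r\ge1$, take $B=4\mu r+1$ disjoint blocks of $\lfloor n/B\rfloor$ observations. Let $\tilde d_{J,M}(x)$ be the median of the block means of $W_{J,x}[a_M](Y_j)$. This device goes back to Nemirovsky & Yudin (1983). Put
$$\hat d_{J,M}(x)=\tilde d_{J,M}(x)\,1\{|\tilde d_{J,M}(x)|>2\tau\},\qquad\tau=8\,(B\bar v_{J,M}/n)^{1/2},$$
and
$$\hat\theta_J(x)=\frac1n\sum_{j=1}^nW_{J,x}[A_{L_1}](Y_j)+\sum_{L_1<M\le L}\hat d_{J,M}(x).$$
For the scaling coefficients, let $\hat b_k=n^{-1}\sum_jw_0(Y_j-k)$, where $w_0^{ft}(t)=\varphi^{ft}(t)/g^{ft}(-t)$. Our estimator is
$$\hat f=\sum_{k\in\mathbb Z}\hat b_k\,\varphi(\cdot-k)+\sum_{J\le K}\ \sum_{x\in J^{-1}\mathbb Z}\hat\theta_J(x)\,\psi_J(\cdot-x).\tag{10}$$

## 3. Minimax rates

We allow for outliers as in Huber (1964). The data are i.i.d. with law $(1-\alpha)h+\alpha Q$, where $Q$ is an arbitrary probability measure and $\alpha\in[0,1/2]$ may depend on $n$. Put
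$$\mathcal R_n(\alpha)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \sup_Q\ E\|\hat f-f\|^2 .$$
The usual model is $\alpha=0$. The lower bounds are also proved in two settings:

- **(A′)** $g$ is regular, and $s=p$.
- **(B′)** $g$ is regular and satisfies (7), and $s=\min\{p,q\}$.

In each of the four settings, $\rho$ and $D$ are given by (4), and $D_0$ by (3). We put $n_*=n/\ln n$ in settings (B) and (B′) when $q=2\mu-1\le p$, and $n_*=n$ in all other cases. All bounds are for large $n$, uniformly in $\alpha$.

**Theorem 1** *Assume (A) or (B). Choose*
$$K=\min\{n_*^{1/D},\alpha^{-2/D_0}\},\qquad L=K^{(2\beta+1)/(2p+1)},\qquad L_1=\begin{cases}K^{2\beta/(2p+1)},&\rho>0,\\ L,&\rho=0,\end{cases}$$
*each rounded down to a power of two. Then estimator (10) satisfies*
$$\sup_{f\in\mathcal F}\ \sup_Q\ E\|\hat f-f\|^2\lesssim\ell_n\,n_*^{-2\beta/D}+\alpha^{4\beta/D_0},$$
*where $\ell_n=1$ if $\rho<1$ and $\ell_n=(\ln n)^{5/2}$ if $\rho\ge1$.*

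In setting (A) we have
$$D=D_0-\min\Big\{1,\frac{2\mu-1}{2p+1}\Big\}.$$
Hence, without outliers, (3) is not the minimax rate on $\mathcal F$ for any FO error. The next theorem shows how far the improvement can go.

**Theorem 2** *Assume (A′) or (B′). Then*
$$\mathcal R_n(\alpha)\gtrsim n_*^{-2\beta/D}+\alpha^{4\beta/D_0}.$$

The two theorems apply with the same $s$ and $n_*$ when $g$ is regular and satisfies both (6) and (7). They also do so, with $s=p$, when $g$ is regular and satisfies (6) for some $q>p$. In these cases the order of $\mathcal R_n(\alpha)$ is determined if $\rho<1$, which is always so for $\mu=1$. For $\rho\ge1$ we leave a logarithmic gap. We do not address data-driven selection of the parameters.

**Corollary 1** *Let $g$ be regular and satisfy (6) and (7). Then $\mathcal R_n(0)$ has the classical order (1) if and only if $p\ge2\mu-1$ and $q>2\mu-1$.*

The reason is that information about $f^{ft}$ within distance $1/L$ of a zero is carried by observations of size about $L$. A heavy-tailed error places many uninformative observations in that region. The size of $g^{ft}$ does not reveal this. In example (8), the ratio $g^{ft}/(U^{*\mu})^{ft}$ is within $2\gamma$ of one, and $\gamma$ may be arbitrarily small.

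To illustrate, take $\mu=\nu=p=1$, for which (3) equals $n^{-6\beta/(8\beta+10)}$. Under (8) with Student's density,
$$\mathcal R_n(0)\asymp\begin{cases}n^{-6\beta/(6\beta+9)},&q>1,\\(n/\ln n)^{-6\beta/(6\beta+9)},&q=1,\\n^{-6\beta/((8-2q)\beta+9)},&0<q<1.\end{cases}$$

The second elbow, at $\rho=1$, comes from a change in the least favourable perturbation. For $0<\rho<1$ it fills a whole interval $[L,2L]$. For $\rho>1$ it concentrates near a single arithmetic progression of step one.

## 4. Optimality properties of the rate (3)

### 4.1. Linear estimators

Call an estimator *linear* if it has the form $n^{-1}\sum_j\Lambda_n(\cdot,Y_j)$ with $\Lambda_n(\cdot,y)\in L_2(\mathbb R)$. With deterministic tuning, the estimators of Hall & Meister (2007), Meister (2008) and Belomestny & Goldenshluger (2021) are linear. Let $\mathcal R_n^{\rm lin}$ be the minimax MISE on $\mathcal F$ among linear estimators when $\alpha=0$, and put
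$$D_{\rm lin}=2\beta+2\nu+1+(2\beta+1)\rho=D+\min\{\rho,1\}.$$

**Theorem 3** *Under (A) or (B), $\mathcal R_n^{\rm lin}\lesssim n_*^{-2\beta/D_{\rm lin}}$. Under (A′) or (B′), $\mathcal R_n^{\rm lin}\gtrsim n_*^{-2\beta/D_{\rm lin}}$.*

In the matching cases described after Theorem 2, linear estimators therefore lose a power of $n$ exactly when $\rho>0$. Such losses are familiar on $\ell_1$-balls and on spatially inhomogeneous Besov classes (Donoho & Johnstone (1994), Donoho et al. (1996)). Here both smoothness and loss are measured in $L_2$, and the $\ell_1$ geometry comes from the moment condition.

Now take (8) with
$$\sigma(x)\propto(1+x^2)^{-1/2}/\ln^2(2+x^2).$$
This density satisfies (7) for every $q>0$. We use (A) for the upper bounds and let $q\downarrow0$ in the lower bounds.

**Corollary 2** *For this error density, with $D$ evaluated at $s=0$,*
$$\mathcal R_n(0)=n^{-2\beta/D+o(1)},\qquad\mathcal R_n^{\rm lin}=n^{-2\beta/D_0+o(1)}.$$

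The same holds for any $\nu>\mu$ after convolving $g$ with a gamma density of shape $\nu-\mu$. Thus the exponent of Theorem 1 in setting (A) is the best one valid for all FO errors. Meister's exponent is the best such exponent for linear estimators.

### 4.2. Outliers

Theorem 1 under (A) and Theorem 2 under (A′) give the following result, which needs no tail condition on $g$.

**Corollary 3** *Let $g$ be regular and $n^{-1/2}\le\alpha\le1/2$. Then $\mathcal R_n(\alpha)\asymp\alpha^{4\beta/D_0}$. In particular, (3) is the minimax rate on $\mathcal F$ when $\alpha=n^{-1/2}$.*

So even for uniform errors, every improvement on (3) is lost when about $\sqrt n$ observations are outliers.

Suppose next that $g$ is regular, that $p\ge2\mu-1$, and that (6) holds with $q>2\mu-1$. By Theorems 1 and 2, the classical rate survives if and only if
$$\alpha=O\big(n^{-D_0/(4\beta+4\nu+2)}\big).$$
This bound is polynomially smaller than $n^{-1/2}$. For ordinary smooth errors without zeros, in contrast, the kernel estimator tolerates $\alpha=n^{-1/2}$, because the empirical characteristic function still has mean squared error $O(1/n)$. Hence the zeros reduce robustness even when they leave the rate for clean data unchanged.

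## 5. Proofs

**Proof of Lemma 1:** Since $\langle x\rangle\le\langle u\rangle\langle J(u-x)\rangle$ and $\psi$ decays rapidly,
$$\sum_x\langle x\rangle^p|\psi_J(u-x)|\lesssim J^{1/2}\langle u\rangle^p .$$
Integrating against $f$ gives
$$\sum_{x\ge z}|\theta_J(x)|\lesssim J^{1/2}z^{-p},\qquad z\ge1.\tag{11}$$

The sequence $a_M$ is the restriction to $\mathbb Z$ of $\Pi(y)[\eta(y/M)-\eta(2y/M)]$. This function is supported in $[M/2,2M]$, and its $r$th derivative is $O(M^{\mu-1-r})$. Therefore
$$|\nabla^ra_M|\lesssim M^{\mu-1-r}\,1_{[M/2,\,2M+r]}\tag{12}$$
for each fixed $r$. The first claim follows from (9), (11) and (12) with $r=\mu$.

Next,
$$1_{\{0\}}-\nabla^\mu A_L=\nabla^\mu\big[\Pi\cdot(1-\eta(\cdot/L))\big].$$
As $\Pi$ has degree $\mu-1$, this sequence is supported in $[L,2L+\mu]$ and is $O(1/L)$. Its squared $\ell_2$-norm is thus $O(1/L)$. The second claim follows from (9), (11) and Young's inequality $\|b*c\|_{\ell_2}\le\|b\|_{\ell_2}\|c\|_{\ell_1}$ on $J^{-1}\mathbb Z$. ∎

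**Proof of Lemma 2:** Let $W=W_{J,0}[a]$ and $a^{ft}(t)=\sum_la(l)e^{ilt}$, so that $W^{ft}=a^{ft}w_J^{ft}$. The function $w_J^{ft}$ is $O(J^{\nu-1/2})$ and is supported in $|t|\le8\pi J/3$. Hence $\|W\|^2\lesssim J^{2\nu}\sum_la(l)^2$ and $\|W'\|\lesssim J\|W\|$. Consequently,
$$\sum_{x}W(y-x)^2\le J\|W\|^2+\int|(W^2)'|\lesssim J^{2\nu+1}\sum_la(l)^2 ,$$
which proves (i).

*Setting (A).* Here (iii) and the second bound in (ii) follow from (i). For the first bound in (ii), consider the periodization $\sum_{l\in\mathbb Z}h(\cdot+l)$. Its Fourier coefficients $h^{ft}(2\pi j)$ have modulus at most one and vanish for $2\pi|j|\ge T$. So it is bounded by $1+T/\pi$ almost everywhere. Write
$$W(y)=\frac1{2\pi}\int_{-\pi}^{\pi}a^{ft}(\omega)e^{-i\omega y}Z_\omega(y)\,d\omega,\qquad Z_\omega(y)=\sum_jw_J^{ft}(\omega+2\pi j)e^{-2\pi ijy}.$$
Since $Z_\omega$ has period one,
$$\int|Z_\omega(y-x)|^2h(y)\,dy\lesssim\sum_j|w_J^{ft}(\omega+2\pi j)|^2\lesssim J^{2\nu}.$$
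By (12) with $r=0$ and $r=2$, we have $|a_M^{ft}(\omega)|\lesssim M^\mu\langle M\omega\rangle^{-2}$ on $[-\pi,\pi]$. Minkowski's integral inequality now gives
$$\Big(\int W_{J,x}[a_M]^2h\Big)^{1/2}\lesssim J^\nu M^{\mu-1}.$$

*Setting (B).* By (5), every derivative of $w_J^{ft}$ is $O(J^{\nu-1/2})$. Parseval's identity yields
$$\int w_J(y)^2\langle y\rangle^{q+3}dy\lesssim J^{2\nu}.$$
Put $H=f*\langle\cdot\rangle^{-q-1}$. Then $h\lesssim H$ by (6), and $H(y)\le H(z)\langle y-z\rangle^{q+1}$ for all $y,z$. The Cauchy–Schwarz inequality gives
$$W_{J,x}[a](y)^2\lesssim\sum_la(l)^2\,w_J(y-x-l)^2\langle y-x-l\rangle^2 .$$
It follows that
$$\int W_{J,x}[a]^2h\lesssim J^{2\nu}\sum_la(l)^2H(x+l).\tag{13}$$
For $z\ge0$ we have
$$\bar H(z):=\int_{|y|\ge z}H(y)\,dy\lesssim P(|X_1|\ge z/2)+\langle z\rangle^{-q}\lesssim\langle z\rangle^{-s}.$$
As $H$ varies by a bounded factor on unit intervals, for $x,l\ge0$,
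$$\sum_{l\ge M/2}H(x+l)\lesssim\bar H(M/2),\qquad\sum_xH(x+l)\lesssim J\bar H(l).$$
Together with (12) and (13), this proves (ii).

The left side of (iii) is likewise at most a constant times
$$J^{2\nu+1}\sum_{0\le l\le2M}\langle l\rangle^{2\mu-2}\big[P(|X_1|\ge l/2)+\langle l\rangle^{-q}\big].$$
If $s<2\mu-1$, the sum is $O(M^{2\mu-1-s})$. Otherwise its first part is $O(1+E|X_1|^{2\mu-1})=O(1)$. Its second part is then bounded for $q>2\mu-1$ and is $O(\ln(2M))$ for $q=2\mu-1$. ∎

**Proof of Theorem 1:** We bound the squared error of the wavelet coefficients. Note that $K^D\le n_*$ and $\alpha^2K^{D_0}\le1$.

*Step 1: approximation error.* By the Sobolev condition and Bessel's inequality, the levels $J>K$ contribute $O(K^{-2\beta})$. By Lemma 1, replacing $\theta_J(x)$ with
$$\int W_{J,x}[A_L]\,h=\int W_{J,x}[A_{L_1}]\,h+\sum_{L_1<M\le L}d_{J,M}(x)$$
for all $J\le K$ costs $O(KL^{-2p-1})=O(K^{-2\beta})$.

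*Step 2: the sample means.* Consider functions $W_x$ with $S=\sup_y\sum_xW_x(y)^2<\infty$. Contamination shifts their means by $\alpha(\int W_x\,dQ-\int W_xh)$. The squares of these shifts sum to at most $4\alpha^2S$. Also $\sum_x\int W_x^2\,dQ\le S$. Hence
$$\sum_xE\Big|\frac1n\sum_jW_x(Y_j)-\int W_xh\Big|^2\le\frac1n\sum_x\int W_x^2h+\Big(\frac\alpha n+4\alpha^2\Big)S.$$

Since $g^{ft}$ has no zero on the support of $\varphi^{ft}$, the argument for Lemma 2(i) gives $S\lesssim1$ for the scaling coefficients. They contribute $O(n^{-1}+\alpha^2)=O(K^{-2\beta})$. By Lemma 2, the sample means at level $J$ contribute at most a constant times
$$J^{2\nu+1}V(L_1)/n+(\alpha^2+\alpha/n)J^{2\nu+1}L_1^{2\mu-1}.\tag{14}$$
The first term, summed over $J\le K$, is $O(K^{2\nu+1+2\beta\rho}/n_*)=O(K^{-2\beta})$.

*Step 3: one thresholded coefficient.* Such coefficients occur only if $\rho>0$. Fix $J,M,x$ and drop them from the notation. Put
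$$W=W_{J,x}[a_M],\quad v=\int W^2h,\quad u=\int W^2dQ,\quad d'=EW(Y_1),\quad\xi=\tilde d-d' .$$
Distinguishing whether $|\xi|\le\tau$ and whether $|\tilde d|\le2\tau$, we obtain
$$|\hat d-d'|\le3\min\{|d'|,\tau\}+3|\xi|\,1\{|\xi|>\tau\}.$$

Each block mean has variance at most $2B(v+\alpha u)/n$. If $|\xi|>y$, more than half of the block means deviate from $d'$ by more than $y$. Chebyshev's inequality and a union bound over at most $2^B$ sets of blocks give
$$P(|\xi|>y)\le(y_0/y)^B,\qquad y_0^2=8B(v+\alpha u)/n .$$
As $B\ge5$, integration yields $E\xi^2\le3y_0^2$ and
$$E\,\xi^21\{|\xi|>y\}\le2y_0^2(y_0/y)^{B-2}.$$
If $\alpha u\le\bar v$, then $y_0\le\tau/2$ and we use the second bound. Otherwise $v\le\alpha u$ and we use the first. In both cases,
$$E(\hat d-d)^2\lesssim\tau|d|+(d'-d)^2+B(2^{-B}v+\alpha u)/n .$$

We sum over $x$, using Lemmas 1 and 2 and the identity $2\mu-1-s=(2p+1)\rho$. This gives
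$$\begin{aligned}\sum_xE(\hat d_{J,M}(x)-d_{J,M}(x))^2\lesssim{}&J^{\nu+1/2}(B/n)^{1/2}M^{(2p+1)(\rho-1)/2}\\&+B2^{-B}J^{2\nu+1}M^{(2p+1)\rho}/n\\&+(\alpha^2+\alpha B/n)J^{2\nu+1}M^{2\mu-1}.\end{aligned}\tag{15}$$

*Step 4: summation.* For fixed $J$ we combine the different $M$ by Minkowski's inequality, so we sum the square roots of the terms in (15) and square the result. Every term grows geometrically along $J=1,2,4,\dots$, so it suffices to consider $J=K$. Recall that $M=2^rL_1$ and $B=4\mu r+1\lesssim\ln n$.

The last terms of (14) and (15) contribute at most a constant times
$$\big[\alpha^2+(n^{-1}\ln n)^2\big]K^{2\nu+1}L^{2\mu-1}\asymp\big[\alpha^2+(n^{-1}\ln n)^2\big]K^{D_0-2\beta}.$$
This is $O(K^{-2\beta})$ because $D_0<2D$. To verify that inequality, note that $s\le p$ implies $(2\mu-1)/(2p+1)<\rho+1/2$. Hence $D_0<D+\beta+3/2$, while $D\ge2\beta+3$.

The second term of (15) is $O(2^{-r}K^{-2\beta})$, since $B2^{-B}2^{(2\mu-1)r}\lesssim2^{-r}$. It contributes $O(K^{-2\beta})$.

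In the first term of (15) we insert $M=2^rL_1$ if $\rho<1$, and use $M\le L$ if $\rho\ge1$. This bounds it by a constant times
$$K^{D/2-2\beta}\,n^{-1/2}\,r^{1/2}\,2^{-r(2p+1)(1-\rho)_+/2}.$$
For $\rho<1$ the square roots are summable in $r$, and the contribution is $O(K^{-2\beta})$. For $\rho\ge1$ we have $D\ge4\beta$, so that $K^{D/2-2\beta}n^{-1/2}\le n^{-2\beta/D}$. As $r\lesssim\ln n$, the contribution is then $O((\ln n)^{5/2}n^{-2\beta/D})$.

Finally, $K^{-2\beta}\lesssim n_*^{-2\beta/D}+\alpha^{4\beta/D_0}$. ∎

**Proof of Theorem 2:** Taking $Q=h$ shows that $\mathcal R_n(\alpha)\ge\mathcal R_n(0)$.

We use Assouad's lemma in the following form (Tsybakov (2009), Theorem 2.12). Let $e_1,\dots,e_m$ be orthonormal, and let all $f_\zeta=f+\delta\sum_k\zeta_ke_k$, $\zeta\in\{-1,1\}^m$, belong to $\mathcal F$. Suppose that the $\chi^2$-distance between $f_\zeta*g$ and $f_{\zeta'}*g$ is $O(1/n)$ whenever $\zeta$ and $\zeta'$ differ in one coordinate. Then $\mathcal R_n(0)\gtrsim m\delta^2$.

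*Step 1: perturbations.* Let $\Phi$ be the density proportional to $(1+x^2)^{-p/2-1}$, and put $\Phi_L=L^{-1}\Phi(\cdot/L)$. We require $C_*>\max\{\|\Phi\|_\beta^2,\int|x|^p\Phi\}$. For a small fixed $c_1\in(0,1/4]$, the density
$$f_0=(1-c_1L^{-p})\Phi+c_1L^{-p}\Phi_L$$
satisfies both constraints of $\mathcal F$, with a margin independent of $L\ge1$.

Let $K$ be a large power of two, and let $L\ge L_0$ for a large constant $L_0$. Fix a smooth function $b\ne0$ with compact support in $(1,2)$. Let $a(l)$ be proportional to $b(l/L)$, with $\sum_la(l)^2=1$. The functions
$$e_k=\sum_la(l)\,\psi_K(\cdot-l-k/K),\qquad k=0,\dots,K-1,$$
are orthonormal and have integral zero. Every $u$ in their span satisfies $\|u\|_\beta\lesssim K^\beta\|u\|$.

Let $G_k$ be the average of the densities $K\Phi(K(\cdot-l)-k)$ over the integers $l\in[L,2L]$. The rapid decay of $\psi$ gives a constant $C$ with
$$\sum_k|e_k|\le C(KL)^{1/2}\Phi_L,\qquad|e_k|\le C(L/K)^{1/2}G_k .\tag{16}$$
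We have $\|G_k\|^2\le\sup G_k\lesssim K/L$, and $|G_k^{(r)}|\lesssim K^rG_k$ for each fixed $r$. Therefore
$$\|G_k\|_\beta^2\lesssim K^{2\beta+1}/L,\qquad\int|x|^pG_k\lesssim L^p .\tag{17}$$

*Step 2: distances.* We claim that every density $f\ge\Phi/2+c_1L^{-p}\Phi_L$ satisfies
$$\int\frac{(e_k*g)^2}{f*g}\lesssim K^{-2\nu}L^{s+1-2\mu},\qquad\int|e_k*g|\lesssim K^{-\nu-1/2}L^{1/2-\mu}.\tag{18}$$
Under (B′) with $q\le p$, the condition $f\ge\Phi/2$ suffices.

Define $z_K$ by $z_K^{ft}=\psi_K^{ft}/\Gamma$. By (2) and (5), $|(1/\Gamma)^{(r)}(t)|\lesssim|t|^{-\nu-r}$ for large $|t|$. Integration by parts gives $|z_K(y)|\lesssim K^{1/2-\nu}\langle Ky\rangle^{-A}$ for each fixed $A$. Moreover,
$$e_k*g=\sum_l(\nabla^\mu a)(l)\,z_K(\cdot-l-k/K),\qquad|\nabla^\mu a|\lesssim L^{-\mu-1/2}\,1_{[L,3L]} .$$
This proves the second bound in (18).

For the first bound, note that $g$ has mass at least $1/2$ on some fixed interval. So $\Phi_L*g\gtrsim\Phi_L$ uniformly in $L\ge1$. In particular, $(f*g)(y)\gtrsim\langle y\rangle^{-p-2}$ for all $y$.

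We also have $f*g\gtrsim L^{-s-1}$ on $[L/2,4L]$. Under (B′) with $q\le p$, this follows from $f\ge\Phi/2$ and (7). In the remaining cases $s=p$, and it follows from $f\ge c_1L^{-p}\Phi_L$.

If $l\in[L,3L]$ and $y\notin[L/2,4L]$, then $|y|\le7|y-l|$. Hence
$$1/(f*g)(y)\lesssim L^{s+1}\langle y-l\rangle^{p+2}\qquad\text{for all }y\in\mathbb R,\ l\in[L,3L].$$
By the Cauchy–Schwarz inequality,
$$\int\frac{(e_k*g)^2}{f*g}\lesssim L^{s+1}\sum_l(\nabla^\mu a)(l)^2\int z_K(y-l-k/K)^2\langle y-l\rangle^{p+4}dy\lesssim L^{s+1-2\mu}K^{-2\nu},$$
which proves the claim.

*Step 3: dense perturbations.* Suppose that $L^{2p+1}\le K^{2\beta}$. For a small constant $c>0$, put
$$f_\zeta=f_0+\kappa(\Phi_L-\Phi)+\delta\sum_k\zeta_ke_k,\qquad\delta=cK^{-\beta-1/2},\quad\kappa=C\delta(KL)^{1/2}.$$
Then $\kappa\le CcL^{-p}$, and (16) gives
$$\Phi/2+c_1L^{-p}\Phi_L\le f_\zeta\le f_0+2\kappa\Phi_L .$$
Also $\int f_\zeta=1$ and $\|f_\zeta-f_0\|_\beta\lesssim c$. So $f_\zeta\in\mathcal F$ when $c$ is small. By (18), the $\chi^2$-distance between neighbours is
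$$O\big(K^{-2\beta-2\nu-1}L^{s+1-2\mu}\big).$$
Take $L=K^{2\beta/(2p+1)}$ if $\rho>0$ and $L=L_0$ if $\rho=0$. With $K^{2\beta+2\nu+1+2\beta\rho}\asymp n$, Assouad's lemma gives $\mathcal R_n(0)\gtrsim K\delta^2\asymp K^{-2\beta}$. This is the required bound if $\rho<1$ and $n_*=n$.

Now assume (B′) with $q=2\mu-1\le p$. Here we use all powers of two $L\in[L_0,K^{2\beta/(2p+1)}]$ simultaneously. The corresponding sequences $a$ have disjoint supports, so the functions $e_{L,k}$ are orthonormal. Put
$$f_\zeta=\Phi+\sum_L\Big[\kappa_L(\Phi_L-\Phi)+\delta\sum_k\zeta_{L,k}e_{L,k}\Big],$$
where $\delta=cK^{-\beta-1/2}(\ln K)^{-1/2}$ and $\kappa_L=C\delta(KL)^{1/2}$. Then $\sum_L\kappa_LL^p\lesssim c$ and $\|f_\zeta-\Phi\|_\beta\lesssim c$. As before, $f_\zeta\in\mathcal F$ and $f_\zeta\ge\Phi/2$.

Since $s+1=2\mu$, the $\chi^2$-distances are $O(\delta^2K^{-2\nu})$. This is $O(1/n)$ for $K^{D}\asymp n/\ln n$. The number of coordinates is of order $K\ln K$, so $\mathcal R_n(0)\gtrsim K^{-2\beta}\asymp n_*^{-2\beta/D}$.

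*Step 4: sparse perturbations.* Take $L=K^{(2\beta+1)/(2p+1)}$ and
$$f_k^\pm=f_0+\kappa(G_k-\Phi)\pm\delta e_k,\qquad\delta=cK^{-\beta},\quad\kappa=C\delta(L/K)^{1/2}=CcL^{-p}.\tag{19}$$
For small $c$, (16) and (17) show that these functions belong to $\mathcal F$ and are at least $\Phi/2+c_1L^{-p}\Phi_L$.

If $\rho\ge1$, then $D=2\beta+2\nu+(2\beta+1)\rho$. By (18), the $\chi^2$-distance between $f_k^+*g$ and $f_k^-*g$ is then $O(K^{-D})$. Choosing $K^D\asymp n$ and $m=1$ in Assouad's lemma gives $\mathcal R_n(0)\gtrsim n^{-2\beta/D}$.

*Step 5: outliers.* We use the two-point argument for contamination models; see Chen et al. (2018). Let $\alpha>0$, and let $\rho$ be arbitrary. Put $h^\pm=f_k^\pm*g$ with $f_k^\pm$ from (19). By (18),
$$\int|h^+-h^-|\lesssim K^{-\beta-\nu-1/2}L^{1/2-\mu}=K^{-D_0/2}.$$
Choose $K\asymp\alpha^{-2/D_0}$, with a constant so large that Steps 1 and 2 apply and this integral is at most $\alpha$.

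The two functions $\alpha^{-1}(1-\alpha)(h^\mp-h^\pm)_+$ have the same integral, which is less than one. Complete them to probability measures $Q^\pm$ by adding the same measure to both. Then
$$(1-\alpha)h^++\alpha Q^+=(1-\alpha)h^-+\alpha Q^- .$$
The data have the same law under both hypotheses, so
$$\mathcal R_n(\alpha)\ge\|f_k^+-f_k^-\|^2/4=\delta^2\asymp\alpha^{4\beta/D_0}.$$
∎

**Proof of Theorem 3:** For the upper bound, take (10) with $K^{D_{\rm lin}}\asymp n_*$ and $L_1=L\asymp K^{(2\beta+1)/(2p+1)}$. This estimator is linear. By Steps 1 and 2 of the proof of Theorem 1, its MISE is at most a constant times
$$K^{-2\beta}+K^{2\nu+1}V(L)/n\lesssim K^{-2\beta}.$$

For $\rho=0$ the lower bound is contained in Theorem 2. Let $\rho>0$, and take the densities (19) with $K^{D_{\rm lin}}\asymp n$. Consider a linear estimator whose maximal MISE is at most $\delta^2/4$; for any other linear estimator there is nothing to prove. Put
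$$t_k(y)=\int\Lambda_n(x,y)e_k(x)\,dx .$$
The sample mean of the $t_k(Y_j)$ estimates $\int fe_k$ with absolute bias at most $\delta/2$ for every $f\in\mathcal F$. Subtracting the biases at $f_k^+$ and $f_k^-$ gives
$$\int t_k\cdot(e_k*g)\ge1/2 .$$
Since $\int e_k*g=0$, the Cauchy–Schwarz inequality and (18) yield
$$\operatorname{var}_{f_0}t_k(Y_1)\ge\frac14\Big(\int\frac{(e_k*g)^2}{f_0*g}\Big)^{-1}\gtrsim K^{2\nu}L^{2\mu-1-s}.$$
This holds for all $K$ values of $k$, at the same density $f_0$. By Bessel's inequality, the MISE at $f_0$ is at least a constant times
$$K^{2\nu+1}L^{2\mu-1-s}/n=K^{D_{\rm lin}-2\beta}/n\asymp n^{-2\beta/D_{\rm lin}}.$$
∎
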